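# The Limits of Fair Risk Minimization under Path-Specific Constraints beyond Squared Error

Claude

*Autonomous unpublished manuscript*

**Abstract.** Nabi and Benkeser (2024) showed that the best predictor with no unfair path-specific effect is a linear adjustment of the unconstrained predictor, under squared error and under cross-entropy with a log-odds constraint. They suggested a wider class of such "canonical" formulations. We classify these formulations for binary outcomes and show that every canonical formulation of cross-entropy has a second phase. In that phase no optimal fair predictor exists, and nearly optimal ones place a fixed part of the correction on a vanishing subgroup. For a general convex loss, we find the minimax trade-off between risk and constraint violation in this phase, with its exact constant. Root-$n$ control of the constraint is incompatible with consistent risk, and convergence can be arbitrarily slow despite strict overlap and known nuisance functions. For the log-odds constraint with $\beta$-Hölder nuisances in $d$ dimensions, the minimax rate is $\max\{(\log n/n)^{\beta/(2\beta+d)},\,n^{-1/(d+2)}\}$. A clipped version of the linear adjustment attains it.

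## 1. Introduction

Fairness requirements for prediction algorithms are often stated in causal terms. In the approach of Nabi and Shpitser (2018), certain pathways from a sensitive attribute to the outcome are declared unfair, and the predictor must transmit no effect along them. Using such a requirement calls for knowing both its cost in accuracy and how well it can be met from a finite sample.

Building on the constraint-specific path of Nabi, Hejazi, van der Laan and Benkeser (2024), Nabi and Benkeser (2024), henceforth NB, derived closed-form optimal predictors and consistent estimators of them. Three of their observations point beyond their theorems. Their Remark 7 suggests that there are canonical pairings of risk and constraint with linear solutions. Their Section 5.2 asserts that their consistency results have analogues on the log-odds scale. Their Discussion observes that, under weak overlap, a small group may absorb the whole correction. We show that the first observation leads to the third even under perfect overlap, and that this sets a limit on the second.

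Minimax lower bounds are available for observational fairness criteria (Chzhen and Schreuder, 2022; Hou and Zhang, 2024; Zeng et al., 2024) and for counterfactual fairness (Generali Lince et al., 2026). For estimating causal effects under strict overlap, $L^2$-accurate nuisance estimates suffice, and the optimal dependence on their errors is known (Balakrishnan et al., 2023; Jin and Syrgkanis, 2025). The obstacle studied here is different, and it persists when the nuisance functions are known.

Its analytic source is classical: a convex integral functional under a moment constraint can have a generalized minimizer with a singular part (Borwein and Lewis, 1993; Léonard, 2003; Csiszár and Matúš, 2012). Related losses of the root-$n$ rate occur for misspecified empirical likelihood (Schennach, 2007) and inverse weighting (Khan and Tamer, 2010). To our knowledge, the minimax cost of this phenomenon for constrained prediction has not been determined.

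We make three contributions. *(i) Canonical formulations:* We identify all of them for smooth strictly proper losses. For cross-entropy, each admits laws with strict overlap on which learning is arbitrarily slow. *(ii) An exact frontier:* When the constraint-specific path ends before reaching the constraint, we prove a lower bound for all learners and attain it up to a factor $1+o(1)$. *(iii) Unknown nuisances:* We find the minimax rate over Hölder classes on the log-odds scale. We also show that no $L^2$ accuracy of the nuisance estimates guarantees uniform consistency.

Section 2 gives the setting. Section 3 treats the population problem, and Section 4 illustrates it. Section 5 contains the minimax results, and Section 6 discusses their scope. Proofs are in the appendix.

## 2. Convex risks under causal fairness constraints

We observe $n$ independent copies of $(X,S,M,Y)\sim P$. Here $X$ contains baseline covariates, $S\in\{0,1\}$ is the sensitive attribute, and $M=(M_1,\dots,M_K)$ contains $K\ge0$ ordered, finite-valued mediators. Put $C=(S,M)$ and $Z=(C,X)$, and assume $p(c\mid x)=P(C=c\mid X=x)>0$. Write $\psi_0(z)=E[Y\mid Z=z]$, $Pf=\int f\,dP$, and $P_nf$ for a sample mean.

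As in NB, the unfair paths include $S\to Y$ and have no recanting witness. They therefore assign a value $s_j\in\{0,1\}$ to each mediator. By the edge g-formula (Shpitser and Tchetgen Tchetgen, 2016), the unfair effect of a real-valued *score* $\eta(z)$ is

$$\Theta_P(\eta)=Pb_\eta,\qquad b_\eta(x)=\sum_c w(c,x)\,\eta(c,x),$$

$$w(1,m,x)=\prod_jP(m_j\mid S=s_j,m_{<j},x),\qquad w(0,m,x)=-P(m\mid S=0,x).$$

NB's constraint gradient is $D=w/p$. The score $\eta=S$ has effect $1$.

Let $L(y,\eta)\in[0,\infty]$ be convex and lower semicontinuous in $\eta$. Define

$$\ell_z(a)=E[L(Y,a)\mid Z=z],\qquad R_P(\eta)=E\,\ell_Z(\eta(Z)),\qquad R_P^*=\inf_{\Theta_P(\eta)=0}R_P(\eta).$$

Scores are required to have finite risk and integrable $b_\eta$. A *learner* is any possibly randomized map from samples to scores. The *constraint-specific path* consists of the pointwise minimizers $\eta_\lambda(z)$ of $a\mapsto\ell_z(a)+\lambda D(z)a$. Along it, $D\eta_\lambda$ is nonincreasing in $\lambda$.

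The *log-odds formulation* takes $Y\in\{0,1\}$ and $L(y,\eta)=\log(1+e^\eta)-y\eta$. Its path is

$$\operatorname{expit}\eta_\lambda=\psi_0-\lambda D. \tag{1}$$

NB (Appendix C.2) assume that a constrained minimizer exists and locate it by a search along (1).

## 3. Closed-form solutions and where they end

Let $Y$ be binary. Consider a strictly proper loss for a predicted probability $q$, with $\partial_qL(y,q)=\omega(q)(q-y)$ for a continuous $\omega>0$. Measure the effect on the scale $\eta=G(q)$, where $G'$ is continuous and positive. The first-order condition for the path is

$$q-\psi_0+\lambda D\,G'(q)/\omega(q)=0. \tag{2}$$

To formalize NB's remark, call $(L,G)$ *canonical* if, for every value of $\lambda D$, the solutions $(\psi_0,q)\in(0,1)^2$ of (2) lie on a line.

**Theorem 1 (Canonical formulations).** *The pair $(L,G)$ is canonical if and only if, up to an additive constant,*

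$$G=\alpha_0L(0,\cdot)-\alpha_1L(1,\cdot)$$

*for some $\alpha_0,\alpha_1\ge0$, not both zero. For cross-entropy, the canonical scales are $\alpha_1\log q-\alpha_0\log(1-q)$.*

The case $\alpha_0=\alpha_1$ is the canonical link of a proper loss (Reid and Williamson, 2010). For cross-entropy the family also contains the log risk ratio. In every member of this family, the loss grows only linearly in the score in at least one direction.

Linear growth makes the path end. We treat a positive unfair effect, the negative case being symmetric. For any convex loss, define

$$r(z)=\lim_{u\to\infty}\frac{\ell_z(-u/D(z))}{u}\in[0,\infty],\qquad \lambda^\dagger=\operatorname{ess\,inf}r(Z).$$

For $\lambda>\lambda^\dagger$, the penalized conditional risk is unbounded below with positive probability.

**Definition 2 (Condensed law).** *The law $P$ is condensed if $\lambda^\dagger<\infty$, the pointwise minimizer $\eta^\dagger=\eta_{\lambda^\dagger}$ exists, is almost surely unique and is a score, and the residual effect $\mu=\Theta_P(\eta^\dagger)$ is positive.*

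The name is borrowed from Bose–Einstein condensation. For a condensed law, put $b^\dagger=b_{\eta^\dagger}$ and

$$g(x)=\min_c r(c,x)-\lambda^\dagger,\qquad F(\delta)=P\{g(X)\le\delta\},$$

$$B_z(u)=\ell_z\big(\eta^\dagger(z)-u/D(z)\big)-\ell_z(\eta^\dagger(z))-\lambda^\dagger u,\qquad B_z^*(s)=\sup_u\{su-B_z(u)\}.$$

We use the following regularity conditions.

- **(R1)** For some $\delta>0$, $E\big[B_Z^*(g(X)\wedge\delta)/(g(X)\wedge\delta)\big]<\infty$.
- **(R2)** $P(b^\dagger)^2<\infty$.
- **(R3)** For some $k>1$, $\limsup_{\delta\downarrow0}F(\delta/k)/F(\delta)<1$.

In the log-odds formulation, (R1) holds whenever $\psi_0$ is bounded away from $0$ and $1$.

**Lemma 3 (Optimal risk at a condensed law).** *If $P$ is condensed, then $R_P^*=R_P(\eta^\dagger)+\lambda^\dagger\mu$, and this infimum is not attained. For every score, with $u=D(\eta^\dagger-\eta)$,*

$$\mathcal E_P(\eta):=R_P(\eta)-R_P^*+\lambda^\dagger\Theta_P(\eta)=E\,B_Z(u(Z))\ge0. \tag{3}$$

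*Under (R1), every sequence of fair scores whose risks tend to $R_P^*$ satisfies*

$$\liminf E\big[u_+\mathbb 1\{g(X)<\delta\}\big]\ge\mu\qquad\text{for all }\delta>0.$$

Identity (3) is a version of the generalized Pythagorean identity of Csiszár and Matúš (2012). We call $\mathcal E_P$ the *penalized excess risk*. Its last term cancels the risk that a learner saves by leaving some unfairness in place.

## 4. Intuition and examples

The quantity $r(z)$ is the limiting cost of removing one unit of unfair effect by changing the score at $z$. When the path ends, an effect $\mu$ remains, and it is cheapest to remove where $r$ is smallest. Spreading this correction over $\{g\le\delta\}$ costs at most $\mu\delta$ in excess risk. However, the probability of that set is known only to relative accuracy $\{nF(\delta)\}^{-1/2}$, and this error passes into the constraint. Low risk thus calls for a small subgroup, while fairness calls for a large one.

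The following laws are condensed and satisfy (R1)–(R3).

**Example A (Perfect overlap).** Use the log-odds formulation with no mediators. Let $X$ be uniform on $[0,1]$, let $S$ be an independent fair coin, and set

$$\psi_0(1,x)=0.9-0.8x^2,\qquad \psi_0(0,x)=0.1+0.8x^2.$$

Then $\lambda^\dagger=1/20$ and $\mu=2\{\log(16/5)-\arctan2\}\approx0.112$. Every predictor on the path (1) has at least this unfair effect. A search along the path therefore fails even when $P$ is known.

**Example B (Logistic regression).** Use the log-odds formulation. Let $X$ be uniform on $[0,1]^d$, and let $C$ be uniform and independent of $X$. Put $U=(2/d)\sum_iX_i-1$ and

$$\operatorname{logit}\psi_0=aU+\theta(S-1/2).$$

For every $\theta>0$ and all sufficiently large $a$, the law is condensed and $F(\delta)\sim c\,\delta^d$ for some $c>0$.

**Example C (Gaussian covariates).** Let $X$ be standard Gaussian and $P(S=1\mid x)=\operatorname{expit}(a^\top x)$ with $a\ne0$, as in NB's second simulation. Suppose that the mediator probability ratios are bounded above and below and that the unconstrained effect is positive. Use either the log-odds formulation with $\psi_0$ bounded away from $0$ and $1$, or absolute error in a homoscedastic Gaussian linear model. All moments of $D$ are finite, yet $\lambda^\dagger=0$. Fairness then costs nothing in the population.

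## 5. Estimation of fair predictions

### 5.1 The exact frontier with known nuisance functions

Fix a condensed law $P_0$ and reveal it to the learner. Let $\mathcal P(\tau)$ contain the laws that share its conditional distribution of $(C,Y)$ given $X$ and satisfy $|dP_X/dP_{0,X}-1|\le\tau$. For small $\tau$, all of them are condensed, with the same $\lambda^\dagger$, $\eta^\dagger$ and $g$. Define

$$\mathcal M_n(v,\tau)=\inf\Big\{\sup_{P\in\mathcal P(\tau)}E\,\mathcal E_P(\eta_n)\ :\ \sup_{P\in\mathcal P(\tau)}E\,\Theta_P(\eta_n)^2\le v^2\Big\},$$

where the infimum is over learners. With $\mu$ and $F$ computed at $P_0$, put

$$N(\delta)=\{P_0(\delta-g)_+^2\}^{1/2},\qquad \Omega(A)=\sup_{\delta>0}\{\mu\delta-A\,N(\delta)\}.$$

**Theorem 4 (Risk–fairness frontier).** *Let $P_0$ be condensed and satisfy (R1)–(R3).*

1. *If $\sqrt n\,v_n\to\infty$, $\tau_n\to0$ and $v_n/\tau_n\to0$, then*
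$$\mathcal M_n(v_n,\tau_n)=(1+o(1))\,\Omega(\sqrt n\,v_n).$$
2. *If $v_n=O(n^{-1/2})$, then $\liminf_n\mathcal M_n(v_n,\tau)>0$ for every small fixed $\tau>0$.*

Part 2 also holds for the ordinary excess risk $R_P-R_P^*$. So does part 1 whenever $\lambda^\dagger v_n=o(\Omega(\sqrt n v_n))$.

The optimal learner has a closed form. If $c(x)$ minimizes $r(\cdot,x)$, it is

$$\eta_n(c,x)=\eta^\dagger(c,x)-\alpha_n\,\frac{(\delta-g(x))_+\,\mathbb 1\{c=c(x)\}}{w(c,x)}, \tag{4}$$

where $\delta$ is deterministic and $\alpha_n$ is a truncated ratio of two sample means.

**Corollary 5 (Explicit frontiers).** *If $F(\delta)\sim c\,\delta^\gamma$ with $c,\gamma>0$, then as $nv^2\to\infty$,*

$$\Omega(\sqrt n\,v)\sim\frac{\mu\gamma}{\gamma+2}\left\{\frac{2(\gamma+1)\mu^2}{c(\gamma+2)\,nv^2}\right\}^{1/\gamma}.$$

*In Example C,*

$$\Omega(\sqrt n\,v)=\exp\big\{-(\|a\|+o(1))\sqrt{2\log(nv^2)}\big\}.$$

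Thus Example B requires $n\asymp v^{-2}e^{-d}$ observations for violation $v$ and penalized excess risk $e$, although the regression coefficients are known. In Example C, every learner with uniformly vanishing violation has a worst-case excess risk that decays more slowly than any power of $n$.

There is no general rate, even under strict overlap.

**Theorem 6 (Arbitrarily slow learning).** *Suppose that two outcome distributions have strictly convex risks $\ell_0,\ell_1$ with minimizers $a_0<a_1$, and that $\ell_1$ has a linear asymptote at $-\infty$. For every sequence $e_n\downarrow0$, there is a condensed law $P_0$ with no mediators and bounded $D$ such that, for every small $\tau>0$ and every $v_n\to0$,*

$$\mathcal M_n(v_n,\tau)\ge e_n\qquad\text{for all large }n.$$

*The bound on $D$ does not depend on $(e_n)$. Up to exchanging the outcome labels, the hypothesis holds in every canonical formulation of cross-entropy.*

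### 5.2 Optimal rates with unknown nuisance functions

We now use the log-odds formulation. Let $\mathcal H$ contain the laws with $X\in[0,1]^d$ such that:

- the density of $X$ lies in $[\kappa,1/\kappa]$;
- $p\ge\kappa$ and $\kappa\le\psi_0\le1-\kappa$;
- each $p(c\mid\cdot)$ and $\psi_0(c,\cdot)$ has $\beta$-Hölder norm at most $1/\kappa$.

The constant $\kappa>0$ is fixed and sufficiently small, depending on $\beta$, $d$ and the number of values of $C$. Let $\mathcal H_{\rm reg}\subset\mathcal H$ contain the laws for which (1) reaches the constraint with all predictions in $[\kappa,1-\kappa]$. Put

$$\Lambda_P(\eta)=|R_P(\eta)-R_P^*|+|\Theta_P(\eta)|,\qquad \varepsilon_n=(\log n/n)^{\beta/(2\beta+d)}.$$

Write $w(c,x)=W_c(p(\cdot\mid x))$, where $W_c$ is the rational function given in Section 2. Our learner uses three folds of the sample, one for each step.

1. Estimate $p$ and $\psi_0$ by piecewise polynomial regression. Project the estimates $\hat p,\hat\psi$ onto the ranges allowed in $\mathcal H$. Set $\hat w(c,\cdot)=W_c(\hat p)$ and $\hat D=\hat w/\hat p$.
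2. Put $T=n^{d/\{2(\beta\wedge1)+d\}}$. Let $\hat\eta_\lambda$ be $\operatorname{logit}(\hat\psi-\lambda\hat D)$ clipped to $[-T,T]$, with arguments outside $(0,1)$ sent to the corresponding endpoint. Put $\hat b_\lambda=\sum_c\hat w\hat\eta_\lambda$. Let $\hat\lambda$ be the smallest root of $P_n\hat b_\lambda=0$, and set $\tilde\eta=\hat\eta_{\hat\lambda}$.
3. Return $\eta_n^*=\tilde\eta-\hat\theta S$. With $e_C$ the indicator vector of $C$, the one-step estimate $\hat\theta$ is
$$\hat\theta=P_n\sum_c\tilde\eta(c,X)\big\{W_c(\hat p)+\nabla W_c(\hat p)^\top(e_C-\hat p)\big\},\qquad \hat p=\hat p(\cdot\mid X).$$

**Theorem 7 (Minimax rate).** *For every $\beta>0$, $d\ge1$ and path-specific constraint of Section 2,*

$$\inf_{\eta_n}\sup_{P\in\mathcal H}\{E\Lambda_P(\eta_n)^2\}^{1/2}\asymp\max\{\varepsilon_n,\ n^{-1/(d+2)}\}.$$

*The learner $\eta_n^*$ attains this rate. Uniformly over $\mathcal H_{\rm reg}$, the same learner has error $O(\varepsilon_n^2+n^{-1/2})$.*

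For $\beta>d/2$, the error on $\mathcal H_{\rm reg}$ is $O(n^{-1/2})$. On the full class, smoothness beyond $\beta=1$ removes only a logarithm.

**Theorem 8 ($L^2$ accuracy is insufficient).** *There is a constant $c>0$ with the following property. Let $e_n>0$ be any sequence. Give the learner the true law of $Z$ and an estimate within $e_n$ of $\psi_0$ in $L^2(P)$. For every learner, the worst-case probability that $\Lambda_P(\eta_n)>c$ tends to one. This holds even if $S$ is an independent fair coin and $0.05\le\psi_0\le0.95$.*

## 6. Discussion

The pairing of cross-entropy and scale that makes the fair adjustment linear also makes extreme scores cheap. The correction can then concentrate on a small subgroup without any failure of positivity. Theorem 4 quantifies the resulting cost. Theorem 7 shows that clipping the scores, while letting the multiplier pass the end of the path, is a rate-optimal repair.

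NB's results for squared error and for the probability-difference scale are unaffected, since $r=\infty$ there. We have assumed finite-valued mediators and an unfair direct path. The exact constant is established only for known nuisance functions, and laws on the boundary $\mu=0$ are covered only by the worst-case bound of Theorem 7.

# APPENDIX

Appendix A collects the notation. Appendix B proves the results in the order stated.

## A. Glossary of notation

| Symbol | Meaning | Symbol | Meaning |
|---|---|---|---|
| $\eta$ | Score | $b_\eta$ | Unfair effect given $X$ |
| $D$ | Constraint gradient | $r$ | Limiting cost per unit of effect |
| $\lambda^\dagger,\eta^\dagger$ | End of the path | $\mu$ | Residual effect |
| $g,F$ | Cost gap and its distribution | $\Omega$ | Frontier |
| $\mathcal E_P$ | Penalized excess risk | $\Lambda_P$ | Risk error plus violation |

## B. Proofs

### B.1 Theorem 1

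Put $k=G'/\omega$ and fix a compact interval $I\subset(0,1)$. For small $a\ne0$, the points $(q+ak(q),q)$ with $q\in I$ lie in $(0,1)^2$ and solve (2) with $\lambda D=a$. If they are collinear, then $k$ is affine on $I$. Since $I$ is arbitrary, $k(q)=\alpha_1(1-q)+\alpha_0q$ on $(0,1)$. Positivity of $k$ gives the conditions on $\alpha_0,\alpha_1$.

Conversely, (2) defines a line whenever $k$ has this form. Finally,

$$\omega(q)\{\alpha_1(1-q)+\alpha_0q\}=\partial_q\{\alpha_0L(0,q)-\alpha_1L(1,q)\}.\qquad∎$$

### B.2 Lemma 3

The function $B_z$ is convex, has its unique minimum $0$ at $u=0$, and has slope $r(z)-\lambda^\dagger$ at $+\infty$. Hence $g>0$ almost surely, and

$$B_z(u)\le(r(z)-\lambda^\dagger)u\qquad(u>0). \tag{5}$$

By the definition of $\lambda^\dagger$, we have $F(\delta)>0$ for every $\delta>0$.

Take expectations in $\ell_z(\eta)=\ell_z(\eta^\dagger)+\lambda^\dagger u+B_z(u)$, first given $X$. Since $E[u\mid X]=b^\dagger-b_\eta$,

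$$R_P(\eta)+\lambda^\dagger\Theta_P(\eta)=R_P(\eta^\dagger)+\lambda^\dagger\mu+EB_Z(u).$$

For a fair score the last term is positive, because $\eta^\dagger$ is not fair. The score (4) with $\alpha_n=\mu/P(\delta-g)_+$ is fair, and (5) bounds its last term by $\mu\delta$. Letting $\delta\downarrow0$ proves the formula for $R_P^*$, non-attainment, and (3).

For $\epsilon>0$ and $0<s\le B_z(\epsilon)/\epsilon$, convexity gives $B_z^*(s)\le s\epsilon$. Thus $B_z^*(s)/s$ decreases to $0$ as $s\downarrow0$. By (R1) and dominated convergence,

$$\xi(\delta):=\delta^{-1}EB_Z^*(g(X)\wedge\delta)\to0\qquad(\delta\downarrow0).$$

Put $h=(\delta-g)_+$. Apply $B_z(u)\ge su-B_z^*(s)$ with $s=g\wedge\delta=\delta-h$ to obtain

$$\mathcal E_P(\eta)\ge P\{(\delta-h)(b^\dagger-b_\eta)\}-\delta\xi(\delta). \tag{6}$$

For fair $\eta$ this yields

$$E[u_+\mathbb 1\{g<\delta\}]\ge\mu-\xi(\delta)-\mathcal E_P(\eta)/\delta.$$

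Take the lower limit along the sequence. The left side is nondecreasing in $\delta$ and $\xi(\delta)\to0$, which proves the last assertion. ∎

### B.3 Examples A–C

In the log-odds formulation, $r=\psi_0/D$ when $S=1$ and $r=(1-\psi_0)/|D|$ when $S=0$. With $t=|D|(r-\lambda^\dagger)$,

$$B_z(u)=tu/|D|+\log\big(1-t+te^{-u/|D|}\big).$$

Its conjugate is a Bernoulli Kullback–Leibler divergence, which is at most the $\chi^2$ divergence:

$$B_z^*(s)=\mathrm{KL}\big(t-s|D|\,\big\|\,t\big)\le\frac{s^2D^2}{t(1-t)},\qquad 0\le s\le t/|D|. \tag{7}$$

So $B_z^*(s)/s\le|D|/(1-t)$. Since $E|D|=2$ and $t\le\max(\psi_0,1-\psi_0)$, (R1) holds when $\psi_0$ is bounded away from $0$ and $1$.

**Example A.** Here $D=\pm2$, $t=0.8(1-x^2)$ and $g=t/2$. Therefore

$$\mu=2\int_0^1\log\frac{4(1-x^2)}{1+4x^2}\,dx=2\{\log(16/5)-\arctan2\}.$$

The singularity of $b^\dagger$ is logarithmic and $F(\delta)\sim5\delta/4$, giving (R2) and (R3).

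**Example B.** Again $D=\pm2$. Put $q=\operatorname{expit}(aU+\theta/2)$ and $\epsilon=\operatorname{expit}(\theta/2-a)=2\lambda^\dagger$. By symmetry of $U$,

$$\theta-\mu=2E\big[-\log(1-\epsilon/q)+\log\{1+\epsilon/(1-q)\}\big].$$

We have $1-\epsilon/q=(1-\epsilon)(1-e^{-a(1+U)})$ and $\epsilon/(1-q)\le\epsilon+e^{\theta-a(1-U)}$. Since $U$ has a bounded density, (R2) holds, and dominated convergence gives $\mu\to\theta$ as $a\to\infty$.

Also, $g=\{\operatorname{expit}(\theta/2-a|U|)-\epsilon\}/2$ is asymptotically proportional to $1-|U|$ near $|U|=1$. For small $y$, $P(1-|U|\le y)=2(dy/2)^d/d!$. Hence $F(\delta)\sim c\delta^d$.

**Example C.** For both losses $r\asymp1/|D|$. Thus $\lambda^\dagger=0$, $\eta^\dagger$ is the unconstrained minimizer, and $g(x)\asymp e^{-|a^\top x|}$. Gaussian tail bounds give (R3) for large $k$, and

$$\log F(\delta)\sim-\frac{(\log\delta)^2}{2\|a\|^2}. \tag{8}$$

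Condition (R2) is immediate. For absolute error with noise $\zeta$, Jensen's inequality gives $B_z(u)\ge u/|D|-E|\zeta|$. Hence $B_z^*(s)/s\le|D|\,E|\zeta|$ for $s\le r=1/|D|$, proving (R1). ∎

### B.4 Theorem 4

**Properties of $\Omega$.** The function $N$ is convex and positive, and $N(\delta)/\delta$ is nondecreasing. Moreover,

$$\tfrac12F(\delta/2)^{1/2}\le N(\delta)/\delta\le F(\delta)^{1/2}. \tag{9}$$

For large $A$, the supremum defining $\Omega(A)$ is therefore positive and attained at some $\delta_A$, with $\delta_A\to0$ as $A\to\infty$. Positivity and the first-order condition give

$$AN(\delta_A)\le\mu\delta_A,\qquad A\,P_0(\delta_A-g)_+=\mu N(\delta_A). \tag{10}$$

Since $N(\delta)^2=2\int_0^\delta(\delta-y)F(y)\,dy$, (R3) gives $kN(\delta/k)\le c_0N(\delta)$ for small $\delta$ and some $c_0<1$. Evaluating the objective at $\delta_A/k$ shows that

$$\Omega(A)\ge(1-c_0)\mu\delta_A/k. \tag{11}$$

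**Lower bound.** We adapt the van Trees argument (Gill and Levit, 1995) to a functional that the learner selects after seeing the data. Take a learner with violation at most $v$. Put $h=(\delta-g)_+$ and $\bar h=h-P_0h$. For $|t|\le\tau/\delta$, let $dP_t=(1+t\bar h)\,dP_0$, so that $P_t\in\mathcal P(\tau)$.

Give $t$ the prior density $\nu(t)=(\delta/\tau)\cos^2\{\pi\delta t/(2\tau)\}$, whose Fisher information is $\pi^2\delta^2/\tau^2$. The sample likelihood $\mathcal L_t=\prod_i(1+t\bar h(X_i))$ has Fisher information at most $nN(\delta)^2/(1-\tau)$.

Write $b=b_{\eta_n}$ and $J=P_0(\bar hb)$. Then $\Theta_{P_t}(\eta_n)=P_0b+tJ$. For fixed data and fixed randomization, integration by parts gives

$$|J|\int\nu\mathcal L_t\,dt\le\int|\Theta_{P_t}(\eta_n)|\,|\partial_t(\nu\mathcal L_t)|\,dt.$$

Integrate over the data and apply Cauchy–Schwarz. With $\bar E$ denoting expectation over the prior, the data and the randomization,

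$$\bar E|J|\le v\left\{\frac{\sqrt n\,N(\delta)}{\sqrt{1-\tau}}+\frac{\pi\delta}{\tau}\right\}. \tag{12}$$

Because $B_z\ge0$, (3) gives $\mathcal E_{P_t}\ge(1-\tau)\mathcal E_{P_0}$. By (6),

$$\begin{aligned}\mathcal E_{P_0}(\eta_n)&\ge(\delta-P_0h)(\mu-P_0b)-P_0(\bar hb^\dagger)+J-\delta\xi(\delta)\\&\ge\mu\delta-(\mu+\|b^\dagger\|_2)N(\delta)-\delta|\Theta_{P_t}(\eta_n)|-(1+\tau)|J|-\delta\xi(\delta).\end{aligned}$$

The second line uses $P_0h\le N(\delta)$ and $|P_0b|\le|\Theta_{P_t}(\eta_n)|+\tau|J|/\delta$. Averaging and applying (12) gives the finite-sample bound

$$\frac{\mathcal M_n(v,\tau)}{1-\tau}\ge\mu\delta-\left\{\frac{(1+\tau)\sqrt n\,v}{\sqrt{1-\tau}}+\mu+\|b^\dagger\|_2\right\}N(\delta)-\delta\left\{v+\frac{2\pi v}{\tau}+\xi(\delta)\right\}. \tag{13}$$

For part 1, take $A=\sqrt n v_n$ and $\delta=\delta_A$. By (10), the right side is $\Omega(A)-o(\delta_A)$. By (11), this is $(1-o(1))\Omega(A)$.

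For part 2, the coefficient of $N(\delta)$ is bounded. Since $N(\delta)/\delta\to0$ and $\xi(\delta)\to0$, a small fixed $\delta$ makes the right side at least $\mu\delta/2$ for large $n$.

**Upper bound.** Fix $\zeta\in(0,1/2)$. Put $A'=(1-\zeta)A$, $\delta=\delta_{A'}$ and $h=(\delta-g)_+$. Use (4) with

$$\alpha_n=\frac{\hat\mu}{\max(P_nh,\,P_0h/2)},$$

where $\hat\mu$ is $P_nb^\dagger$ clipped to $[0,2\mu]$. All estimates below are uniform over $P\in\mathcal P(\tau_n)$.

Put $\mu_P=Pb^\dagger=\mu+o(1)$, $\Gamma=Ph/\max(P_nh,P_0h/2)$ and $\Delta=P_nh/Ph-1$. For large $n$, we have $\Gamma\le3$ and $|\Gamma-1|\le\Gamma|\Delta|$. Also,

$$\Theta_P(\eta_n)=\mu_P-\hat\mu\Gamma=(\mu_P-\hat\mu)\Gamma+\mu_P(1-\Gamma).$$

By (R2), the first term on the right has second moment $O(1/n)=o(v_n^2)$. By (10),

$$E\Delta^2\le\frac{Ph^2}{n(Ph)^2}=(1+o(1))\frac{(1-\zeta)^2v_n^2}{\mu^2}.$$

For fixed $\epsilon\in(0,1)$, Chernoff's method and $e^{-y}\le1-y+y^2/2$ for $y\ge0$ give

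$$P(\Delta<-\epsilon)\le\exp\{-n\epsilon^2(Ph)^2/(2Ph^2)\}=o(v_n^2).$$

Off this event, $\Gamma\le1/(1-\epsilon)$. Choosing $\epsilon<\zeta$ shows that $E\Theta_P(\eta_n)^2\le v_n^2$ for large $n$.

Next, (3) and (5) give $\mathcal E_P(\eta_n)\le\alpha_nP(gh)=\hat\mu\Gamma\,P(gh)/Ph$. We have $E[\hat\mu\Gamma]=\mu+o(1)$ and $gh=\delta h-h^2$. Using (10) again,

$$E\mathcal E_P(\eta_n)\le(1+o(1))\left\{\mu\delta-\frac{\mu N(\delta)^2}{P_0h}\right\}=(1+o(1))\Omega(A').$$

Finally, (10) and (11) give $\Omega(A)\ge\Omega(A')-\zeta AN(\delta)\ge(1-O(\zeta))\Omega(A')$. Let $\zeta\downarrow0$. ∎

### B.5 Corollary 5

If $F(\delta)\sim c\delta^\gamma$, then $N(\delta)^2\sim2c\delta^{\gamma+2}/\{(\gamma+1)(\gamma+2)\}$. With this expression for $N$, the objective is maximized at

$$\delta^\gamma=\frac{2(\gamma+1)\mu^2}{c(\gamma+2)A^2},$$

where it equals $\mu\gamma\delta/(\gamma+2)$. The substitution is valid because $\delta_A\to0$.

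In Example C, (8) and (9) apply. Put $\delta=\exp(-y\sqrt{\log A})$. For fixed $y>2\|a\|$, the objective is eventually at least $\mu\delta/2$. For fixed $y<2\|a\|$, it is eventually negative at $\delta$ and at all larger values. Thus $\log\Omega(A)\sim-2\|a\|\sqrt{\log A}$. ∎

### B.6 Theorem 6

Let $\sigma=\lim_{u\to\infty}\ell_1(-u)/u\in(0,\infty)$ and $\theta=a_1-a_0$. Let $X$ take values in $\{0,1,2,\dots\}$, and give group $s$ the outcome distribution with risk $\ell_s$ at every $x$. Set

$$P(S=1\mid X=0)=\tfrac12,\qquad P(S=1\mid X=j)=\epsilon(1+2^{-j})\quad(j\ge1).$$

Then $r(1,x)=\sigma P(S=1\mid x)$, while $r(0,x)$ is bounded below independently of $\epsilon\le1/3$. For small $\epsilon$, it follows that $\lambda^\dagger=\sigma\epsilon$ and $g(j)=\sigma\epsilon2^{-j}<g(0)$ for $j\ge1$.

The penalized conditional risks at $\lambda^\dagger$ are strictly convex and coercive, so $\eta^\dagger$ exists and is unique. As $\epsilon\downarrow0$, $b^\dagger(0)\to\theta$. Fix $\epsilon$ so that $b^\dagger(0)>3\theta/4$. This fixes the bound on $D$.

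At each $x$, the conditional risk of $\eta^\dagger$ and the integrands in (R1) and (R2) are finite and do not depend on the law of $X$. For (R1), take $\delta=g(1)$ and use the asymptote of $\ell_1$.

Choose increasing integers $n_j$ such that $e_n\le\theta g(j+1)/8$ for $n>n_j$. Then choose positive masses $\pi_j=P_0(X=j)$ for $j\ge1$, with $\pi_{j+1}\le\pi_j/2$, and put the remaining mass at $0$. Take these masses so small that $R_{P_0}(\eta^\dagger)<\infty$, (R1) and (R2) hold, $\mu\ge\theta/2$, and

$$F(g(j))=\sum_{i\ge j}\pi_i\le\frac{\theta^2}{16n_j}.$$

Condition (R3) holds with $k=2$. For $n_{j-1}<n\le n_j$, (9) gives $\Omega(\sqrt n)\ge\theta g(j)/4\ge2e_n$.

Enlarge $v_n$ if necessary so that $\sqrt n v_n\to\infty$ while $v_n\to0$, and apply Theorem 4 with $\tau_n=\sqrt{v_n}$. Since $\Omega$ is nonincreasing, the bound follows.

For a canonical scale of cross-entropy, the derivative of the conditional risk in the score is

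$$\frac{q-\psi_0}{\alpha_1(1-q)+\alpha_0q},$$

which is strictly increasing in $q$. We set the risk to $+\infty$ outside the range of $G$. If $\alpha_1>0$, the risk is $-\psi_0\eta/\alpha_1+o(1)$ as $\eta\to-\infty$. Bernoulli outcomes with means $1/3$ and $2/3$ then satisfy the hypothesis. If $\alpha_1=0$, replace $(Y,\eta)$ by $(1-Y,-\eta)$. ∎

### B.7 Theorem 7: upper bounds

Constants depend only on $\kappa$, $\beta$, $d$ and the mediator alphabets. Write $\|\eta\|_1=\sum_cP|\eta(c,\cdot)|$ and $\beta'=\beta\wedge1$. On the convex set of probability vectors with entries at least $\kappa$, each $W_c$ is smooth, $|W_c|\ge\kappa^K$, and $\sum_c|W_c|=2$.

We use two elementary facts.

- **(a)** $R_P(\eta)\ge\kappa^2\|\eta\|_1$ and $R_P^*\le\log2$.
- **(b)** Changing $(p,\psi_0)$ by at most $e$ in supremum norm, within the allowed ranges and with $P_X$ fixed, changes the risk and effect of $\eta$ by $O(e(1+\|\eta\|_1))$.

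**Nuisance estimates.** On each cube of a grid of side comparable to $\varepsilon_n^{1/\beta}$, fit polynomials of degree $\lceil\beta\rceil-1$ by least squares. After rescaling a cube and dividing by its volume, the population Gram matrices have eigenvalues bounded above and below. By Bernstein's inequality and a union bound, with probability at least $1-n^{-4}$, all normalized empirical Gram matrices and noise vectors are within $O(\varepsilon_n)$ of their means. Taylor remainders are also $O(\varepsilon_n)$. This gives the classical bound (Stone, 1982)

$$\|\hat p-p\|_\infty+\|\hat\psi-\psi_0\|_\infty\lesssim\varepsilon_n.$$

Since always $\Lambda_P(\eta_n^*)\lesssim T\le n$, the exceptional event is negligible. Condition on a first fold outside it.

**The multiplier.** Each term $\hat w\hat\eta_\lambda$ is continuous and nonincreasing in $\lambda$. Moreover, $\hat b_\lambda=\mp2T$ when $\pm\lambda\ge\kappa^{-K}$. So $\hat\lambda$ exists and $|\hat\lambda|\le\kappa^{-K}$.

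Put $H(\lambda)=P\hat b_\lambda$. Termwise monotonicity gives

$$\|\hat\eta_\lambda\|_1\le\|\hat\eta_0\|_1+\kappa^{-K}|H(\lambda)-H(0)|\lesssim1+|H(\lambda)|. \tag{14}$$

For $0<y<2T$, choose $\lambda_y$ with $H(\lambda_y)=-y$. If $H(\hat\lambda)<-y$, then $\hat\lambda>\lambda_y$, and hence $(P_n-P)\hat b_{\lambda_y}\ge y$. The function $\hat b_{\lambda_y}$ is bounded by $2T$ and, by (14), has variance $O(T(1+y))$. Bernstein's inequality and the symmetric argument give, for $\hat H=H(\hat\lambda)$,

$$P(|\hat H|>y)\le2\exp\left\{-\frac{cny^2}{T(1+y)}\right\},\qquad\text{so}\qquad E\hat H^2\lesssim T/n. \tag{15}$$

**A bounded competitor.** Partition $[0,1]^d$ into cubes of side $h\asymp T^{-1/d}$. Take a fair score with risk at most $R_P^*+h^{\beta'}$. By (a), its $\|\cdot\|_1$ norm is bounded.

For each $c$, average this score over each cube under $P_X$, and call the result $\bar\eta$. Then $\|\bar\eta\|_1\lesssim1$ and $\|\bar\eta\|_\infty\lesssim h^{-d}$. Choose the constant in $h$ so that $\|\bar\eta\|_\infty\le T$.

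If the nuisance functions were constant on cubes, averaging would preserve the effect and, by Jensen's inequality, would not raise the risk. They are within $O(h^{\beta'})$ of such functions, so (b) gives

$$R_P(\bar\eta)-R_P^*\lesssim h^{\beta'},\qquad|\Theta_P(\bar\eta)|\lesssim h^{\beta'}.$$

The score $\tilde\eta$ minimizes $\hat p\{\log(1+e^\eta)-\hat\psi\eta\}+\hat\lambda\hat w\eta$ pointwise over $[-T,T]$. Compare it with $\bar\eta$, sum over $c$ and integrate under $P_X$. By (b) and (14),

$$R_P(\tilde\eta)-R_P^*\lesssim\varepsilon_n+h^{\beta'}+|\hat H|,\qquad|\Theta_P(\tilde\eta)|\lesssim\varepsilon_n+|\hat H|. \tag{16}$$

**The final correction.** We have $\Theta_P(\eta_n^*)=\Theta_P(\tilde\eta)-\hat\theta$. Taylor's theorem for $W_c$ bounds the conditional bias of $\hat\theta$ by $O(\varepsilon_n^2\|\tilde\eta\|_1)$. Therefore

$$E[\Theta_P(\eta_n^*)^2\mid\text{folds 1 and 2}]\lesssim\varepsilon_n^4\|\tilde\eta\|_1^2+\|\tilde\eta\|_\infty\|\tilde\eta\|_1/n. \tag{17}$$

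The loss is 1-Lipschitz, so $R_P(\eta_n^*)\le R_P(\tilde\eta)+|\hat\theta|$. Also, $R_P(\eta)\ge R_P^*-|\Theta_P(\eta)|$ for every score, because $\eta-\Theta_P(\eta)S$ is fair. Combining (14)–(17),

$$\{E\Lambda_P(\eta_n^*)^2\}^{1/2}\lesssim\varepsilon_n+T^{-\beta'/d}+\sqrt{T/n}\asymp\max\{\varepsilon_n,n^{-1/(d+2)}\}.$$

**The regular class.** Let $\eta^*=\operatorname{logit}(\psi_0-\lambda_0D)$ be the fair point on the path. For every bounded score,

$$R_P(\eta)+\lambda_0\Theta_P(\eta)-R_P^*=E\,\mathrm{KL}(\operatorname{expit}\eta^*\,\|\,\operatorname{expit}\eta)\le\|\eta-\eta^*\|_\infty^2/8. \tag{18}$$

For large $n$ and $|\lambda-\lambda_0|\le\kappa^2/4$, we have $\hat\psi-\lambda\hat D\in[\kappa/2,1-\kappa/2]$, so clipping is inactive. On this interval,

$$\|\hat\eta_\lambda-\eta^*\|_\infty\lesssim\varepsilon_n+|\lambda-\lambda_0|,\qquad\partial_\lambda\hat b_\lambda\le-\sum_c\hat w^2/\hat p\le-1.$$

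The average $V=P_n\hat b_{\lambda_0}$ has bounded summands and mean $O(\varepsilon_n)$. By Hoeffding's inequality, $|V|<\kappa^2/4$ except with exponentially small probability. In that case $|\hat\lambda-\lambda_0|\le|V|$, both $\tilde\eta$ and $\hat\theta$ are bounded, and

$$\|\eta_n^*-\eta^*\|_\infty\lesssim\varepsilon_n+|V-EV|+|\Theta_P(\eta_n^*)|.$$

Then (18) gives $\Lambda_P(\eta_n^*)\lesssim\varepsilon_n^2+|V-EV|+|\Theta_P(\eta_n^*)|$. By (17), the root mean square is $O(\varepsilon_n^2+n^{-1/2})$. ∎

### B.8 Theorem 7: lower bounds, and Theorem 8

**The term $n^{-1/(d+2)}$.** For small $\kappa$, the class $\mathcal H$ contains Example B and its neighborhoods $\mathcal P(\tau)$ for small $\tau$. Apply Theorem 4 and Corollary 5 with $\gamma=d$, $v_n=n^{-1/(d+2)}$ and $\tau_n=\sqrt{v_n}$. Every learner has either worst-case violation above $v_n$, or worst-case penalized excess risk at least a constant times $(nv_n^2)^{-1/d}=v_n$. Since $\lambda^\dagger\le1$, we have $\mathcal E_P\le\Lambda_P$, and the bound follows.

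**The term $\varepsilon_n$.** We hide a small dip in the regression function, as in lower bounds for noisy optimization (Wang et al., 2019). We then show that a good fair predictor must locate it.

Let $X$ and $C$ be independent and uniform, and set $\psi_0(1,m,x)=q(x)=1-\psi_0(0,m,x)$. Then $D=\pm2$, and in the notation of B.3, $t=q-\min q$ and $b^\dagger=2\operatorname{logit}t$.

Fix an integer $k>\beta+1$ and put $\chi(y)=0.8\{1-\exp(-(ay_+)^k)\}$. As $a\to\infty$, $\int_0^1\operatorname{logit}\chi\to\log4$. Fix $a$ so that this integral exceeds $1$. Let $\varphi$ be a smooth function with values in $[0,1]$, supported inside the unit cube, that equals $1$ only at a nondegenerate maximum. Then $\int|\log(1-\varphi)|<\infty$.

Place $J=\lfloor h^{-1/2}\rfloor$ disjoint cubes $Q_j$ of side $h$ in the slab $\{x_1\le\sqrt h\}$. Let $\varphi_j$ be $\varphi$ rescaled to $Q_j$. Define laws $P_0,\dots,P_J$ by

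$$q_0(x)=0.1+\chi(x_1-\sqrt h),\qquad q_j=q_0-\delta\varphi_j.$$

Assume $\delta\le\delta_0$ and $\sqrt h\log(1/\delta)\le\delta_0$, where $\delta_0\le0.05$ is a small constant. Under $P_j$ with $j\ge1$, we have $t=\chi(x_1-\sqrt h)+\delta(1-\varphi_j)$. Hence

$$\mu_j\ge2\int_0^1\operatorname{logit}\chi-O\big(\sqrt h\log(1/\delta)\big)\ge1,$$

so $P_j$ is condensed.

Apply $B_z(u)\ge su-B_z^*(s)$ with $s=(\delta/2)\mathbb 1\{x\notin Q_j\}$. By (7), for small $\delta_0$,

$$EB_Z^*(s)\le10\delta\left\{\sqrt h+\int_0^1\frac{\delta}{\chi+\delta}\right\}\le\frac{\delta}{16}.$$

Since $b^\dagger<0$ on $Q_j$, its integral outside $Q_j$ is at least $1$. Therefore (3) gives

$$\mathcal E_{P_j}(\eta)\ge\frac\delta2\left\{\frac78-\Theta_{P_j}(\eta)+\int_{Q_j}b_\eta\right\}.$$

If $\Lambda_{P_j}(\eta)\le\delta/8$, it follows that $\int_{Q_j}b_\eta\le-1/2$. In that case fact (a) also bounds $\int|b_\eta|$. So the list $\{i:\int_{Q_i}b_\eta\le-1/2\}$ contains $j$ and has at most a constant number $C_1$ of members. The list is computable from $\eta$, because all the laws share $w$.

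Guess a uniformly chosen member of the list, or an arbitrary index if it is empty. By Fano's inequality, any guess has average success probability at most $\{\max_j\mathrm{KL}(P_j^n\|P_0^n)+\log2\}/\log J$. Since $\mathrm{KL}(P_j^n\|P_0^n)\le C_2n\delta^2h^d$,

$$\frac1J\sum_{j=1}^JP_j\{\Lambda_{P_j}(\eta_n)\le\delta/8\}\le C_1\,\frac{C_2n\delta^2h^d+\log2}{\log J}. \tag{19}$$

Take $h=(c\log n/n)^{1/(2\beta+d)}$ and $\delta=h^\beta$. The Hölder norms of the $q_j$ are bounded independently of $n$, so these laws belong to $\mathcal H$ for small $\kappa$. For small $c$ and large $n$, the right side of (19) is at most $1/2$. Since $\delta\asymp\varepsilon_n$, this completes the proof of Theorem 7.

**Theorem 8.** Take instead $\delta=\delta_0$ and $h=\min(1/n,e_n^2)$. Under every $P_j$, give the learner the regression function of $P_0$. Its $L^2$ error is at most $h^{d/2}\le e_n$, and it reveals nothing about $j$. The right side of (19) tends to zero, which proves the theorem with $c=\delta_0/8$. ∎
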